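\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}

\title{A short proof of the convex hull formula for constrained zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the formula of Raghuraman and Koeln for the convex hull of two constrained zonotopes. The identity $\max(|t+a|,|t-a|)=|t|+|a|$ removes all slack variables in one reversible step. The classical scaling of Balas then identifies each slice of the set, so that both inclusions are obtained together. The halfspace intersection formula of the same authors is proven in a similar way. For operands with $n_{g1},n_{g2}\geq 1$ generators, it is also shown that $2(n_{g1}+n_{g2})$ generators suffice for the convex hull, and that this many are needed for a pair of zonotopes in dimension $n_{g1}+n_{g2}+1$.
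\end{abstract}

\section{Introduction}

Reachability analysis and guaranteed state estimation propagate sets through a dynamic model \cite{Girard2005,Scott2016}. When the model is uncertain, several propagated sets may have to be merged, and their convex hull is the tightest convex set that does so \cite{Silvestre2023}. Exact formulas for this operation are therefore a basic part of set-based computing.

A \emph{constrained zonotope}, introduced in \cite{Scott2016}, is an affine image of the part of a hypercube that satisfies a system of linear equations. Raghuraman and Koeln \cite{RK} found explicit matrices for the convex hull of two such sets. Their paper treats several operations, and this result, Theorem~5 in \cite{RK}, is taken here as its main theorem. The original proof establishes two inclusions separately, with a change of variables and a check of the norm constraints for each. In the arXiv version, one step of each check is invalid as written (see Remark~\ref{rem_gap}), although the formula is correct.

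The underlying idea, scaling the constraints of each set by its weight in a convex combination, is due to Balas \cite{Balas1985,Balas1998}. Later treatments quote his theorem on unions of polyhedra. The closest is that of Silvestre \cite{Silvestre2023}, who takes the scaled description from this theorem, as stated in \cite{Conforti2020}, and keeps the scaled norm bounds in a more general set representation. The constructions for hybrid zonotopes in \cite{Glunt2025,Zhang2026} also rest on the work of Balas and lead to different matrices. Reaching the formula of \cite{RK} along these lines takes two arguments: a proof of the theorem of Balas, and a verification that the unit bounds on the slack variables encode exactly the scaled bounds.

The aim here is to reduce the entire proof to one reversible calculation. The key observation is that the slack variables occur in pairs $-(t+a)$, $-(t-a)$, so the four bounds on each pair amount to the single inequality $|t|+|a|\leq 1$. This inequality is already the scaled bound. The scaling step that follows is that of Balas, and it is carried out directly, so no theorem is quoted. This paper gives i) a short proof of the halfspace intersection formula, which is the other result in \cite{RK} with a long proof, ii) a short proof of the convex hull formula, with the original matrices and no added assumptions, and iii) the worst-case number of generators needed for the convex hull when each operand has at least one generator and the dimension is unrestricted.

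Section~\ref{Sec_Notation} fixes the notation. Halfspace intersections and convex hulls are treated, independently of each other, in Sections~\ref{Sec_Halfspace} and~\ref{Sec_Hull}. Section~\ref{Sec_Redundancy}, which neither proof uses, addresses the number of generators, and Section~\ref{Sec_Conclusions} concludes.

\section{Notation and Preliminaries}\label{Sec_Notation}

The notation follows \cite{RK}. For $Z,W\subset\R^n$ and $\lambda\in\R$, let $\lambda Z=\{\lambda\mb z\mid \mb z\in Z\}$ and $Z\oplus W=\{\mb z+\mb w\mid \mb z\in Z,\ \mb w\in W\}$. Given $\mb G\in\R^{n\times n_g}$, $\mb c\in\R^n$, $\mb A\in\R^{n_c\times n_g}$, and $\mb b\in\R^{n_c}$, the set
\[
\{\mb G,\mb c,\mb A,\mb b\}=\{\mb G\bxi+\mb c\mid \nrm{\bxi}\leq 1,\ \mb A\bxi=\mb b\}
\]
is a constrained zonotope with $n_c$ constraints and $n_g$ generators, the columns $\mb g_j$ of $\mb G$. It is a zonotope if $n_c=0$. The symbols $\mb I$, $\mb 0$, and $\mb 1$ stand for an identity matrix, a zero matrix, and a vector of ones, with sizes set by the context. Vectors listed in parentheses are stacked into one column. For all $t,a\in\R$,
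\begin{equation}\label{eq_abs}
\max(|t+a|,|t-a|)=|t|+|a|.
\end{equation}

\section{Halfspace Intersections}\label{Sec_Halfspace}

This section treats a formula with a single slack variable. Encoding an inequality by a bounded slack variable is a standard device, used for constrained zonotopes since \cite{Scott2016}.

\begin{thm}[Theorem 1 and equation (10) of \cite{RK}]\label{thm_half}
Let $Z=\{\mb G,\mb c,\mb A,\mb b\}\subset\R^n$, $H_-=\{\mb x\mid \mb h^T\mb x\leq f\}$, and $d_m=f-\mb h^T\mb c+\sum_{j}|\mb h^T\mb g_j|$. If $d_m\geq 0$, and in particular if $Z$ meets the hyperplane $\mb h^T\mb x=f$, then
\[
Z\cap H_-=\left\{[\mb G\ \ \mb 0],\ \mb c,\
\begin{bmatrix}\mb A&\mb 0\\ \mb h^T\mb G&\frac{d_m}{2}\end{bmatrix},\
\begin{bmatrix}\mb b\\ f-\mb h^T\mb c-\frac{d_m}{2}\end{bmatrix}\right\}.
\]
\end{thm}

\begin{proof}
Every $\mb x=\mb G\bxi+\mb c$ with $\nrm{\bxi}\leq 1$ satisfies $f-\mb h^T\mb x\leq d_m$. Hence $d_m\geq 0$ if $Z$ meets the hyperplane. With $s$ denoting the added variable, the added constraint reads $f-\mb h^T\mb x=\frac{d_m}{2}(1+s)$. It has a solution $s\in[-1,1]$ exactly when $0\leq f-\mb h^T\mb x\leq d_m$. The right inequality always holds, and the left one defines $H_-$.
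\end{proof}

\section{Convex Hulls}\label{Sec_Hull}

This section proves the main theorem from the definitions and \eqref{eq_abs}.

\begin{defn}\label{def_CH}
The convex hull of the union of two convex sets $Z_1,Z_2\subset\R^n$ is
\begin{equation}\label{eq_CH}
CH(Z_1\cup Z_2)=Z_1\cup Z_2\cup\bigcup_{0<\lambda<1}\big(\lambda Z_1\oplus(1-\lambda)Z_2\big).
\end{equation}
\end{defn}

For non-empty sets, $Z_1$ and $Z_2$ are just the terms with $\lambda=1$ and $\lambda=0$, and \eqref{eq_CH} is the definition used in \cite{RK}. Listing them separately gives the usual convex hull for empty operands as well.

\begin{thm}[Theorem 5 of \cite{RK}]\label{thm_hull}
For $i=1,2$, let $Z_i=\{\mb G_i,\mb c_i,\mb A_i,\mb b_i\}\subset\R^n$ have $n_{gi}$ generators and $n_{ci}$ constraints. Then $CH(Z_1\cup Z_2)$ equals $Z_h=\{\mb G_h,\mb c_h,\mb A_h,\mb b_h\}$, where
\begin{gather*}
\mb G_h=\begin{bmatrix}\mb G_1&\mb G_2&\frac{\mb c_1-\mb c_2}{2}&\mb 0\end{bmatrix},\qquad
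\mb c_h=\tfrac{\mb c_1+\mb c_2}{2},\\[4pt]
\mb A_h=\begin{bmatrix}
\mb A_1&\mb 0&-\frac12\mb b_1&\mb 0\\[2pt]
\mb 0&\mb A_2&\phantom{-}\frac12\mb b_2&\mb 0\\[2pt]
\mb A_{3,1}&\mb A_{3,2}&\mb A_{3,0}&\mb I
\end{bmatrix},\qquad
\mb b_h=\frac12\begin{bmatrix}\mb b_1\\ \mb b_2\\ -\mb 1\end{bmatrix},\\[4pt]
\mb A_{3,1}=\begin{bmatrix}\mb I\\-\mb I\\ \mb 0\\ \mb 0\end{bmatrix},\qquad
\mb A_{3,2}=\begin{bmatrix}\mb 0\\ \mb 0\\ \mb I\\-\mb I\end{bmatrix},\qquad
\mb A_{3,0}=\frac12\begin{bmatrix}-\mb 1\\-\mb 1\\ \mb 1\\ \mb 1\end{bmatrix}.
\end{gather*}
\end{thm}

\begin{proof}
Split the variables of $Z_h$ by block column as $(\bxi_1,\bxi_2,\xi_0,\bxi_s)$. Fix $\xi_0\in[-1,1]$, or equivalently the non-negative weights $\lambda_1=\frac{1+\xi_0}{2}$ and $\lambda_2=\frac{1-\xi_0}{2}$ with sum one. The represented point and the equality constraints are
\begin{gather}
\mb x=(\mb G_1\bxi_1+\lambda_1\mb c_1)+(\mb G_2\bxi_2+\lambda_2\mb c_2),\qquad
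\mb A_i\bxi_i=\lambda_i\mb b_i\quad(i=1,2),\label{eq_point}\\
\bxi_s=-(\lambda_2\mb 1+\bxi_1,\ \lambda_2\mb 1-\bxi_1,\ \lambda_1\mb 1+\bxi_2,\ \lambda_1\mb 1-\bxi_2).\label{eq_slack}
\end{gather}
By \eqref{eq_abs} and $\lambda_1+\lambda_2=1$,
\begin{equation}\label{eq_key}
\nrm{\bxi_s}\leq 1\quad\Longleftrightarrow\quad \nrm{\bxi_1}\leq\lambda_1\ \text{ and }\ \nrm{\bxi_2}\leq\lambda_2 .
\end{equation}
These bounds imply $\nrm{\bxi_i}\leq 1$, so all that remains is \eqref{eq_point} with $\nrm{\bxi_i}\leq\lambda_i$.

If $\lambda_i>0$, dividing by $\lambda_i$ shows that the $i^{th}$ summand of $\mb x$ ranges over exactly $\lambda_iZ_i$. If $\lambda_i=0$, the one solution is $\bxi_i=\mb 0$ and the summand vanishes. The two summands vary independently, so $\mb x$ ranges over $Z_1$ if $\lambda_1=1$, over $Z_2$ if $\lambda_2=1$, and over $\lambda_1Z_1\oplus\lambda_2Z_2$ otherwise. The union over $\xi_0$ is \eqref{eq_CH}.
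\end{proof}

With $N=n_{g1}+n_{g2}$, this representation uses $3N+1$ generators and $n_{c1}+n_{c2}+2N$ constraints.

\begin{exmp}\label{exmp_tetra}
Let $Z_1=[-1,1]\times\{0\}\times\{1\}$ and $Z_2=\{0\}\times[-1,1]\times\{-1\}$, with generators $(1,0,0)$ and $(0,1,0)$. Then $\mb x=(\xi_1,\xi_2,\xi_0)$, and \eqref{eq_key} describes the tetrahedron $|x_1|\leq\frac{1+x_3}{2}$, $|x_2|\leq\frac{1-x_3}{2}$. Each of the four slack variables supplies one facet.
\end{exmp}

\begin{rem}\label{rem_gap}
The equivalence \eqref{eq_key} replaces two steps in the arXiv version of \cite{RK}. There, $\nrm{\bxi_1/\lambda_1}\leq 1$ in the first inclusion and $\nrm{\bxi_s}\leq 1$ in the second are both deduced from the unit bounds on $\bxi_1$, $\bxi_2$, and $\xi_0$. Those bounds are not enough: in \textbf{Example~\ref{exmp_tetra}}, the values $(\xi_1,\xi_2,\xi_0)=(1,0,0)$ give $\xi_1/\lambda_1=2$ and $\nrm{\bxi_s}=\frac32$. The two directions of \eqref{eq_key} are the facts needed at these two places.
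\end{rem}

\section{Redundancy Removal}\label{Sec_Redundancy}

This section uses \eqref{eq_slack} and \eqref{eq_key} to remove $N+1$ generators and constraints from $Z_h$, and shows that no further generator can be removed in general. The reduced counts agree with those obtained by Zhang and Xu \cite[Theorem~4]{Zhang2026} for a hybrid zonotope with one binary variable. The lower bound adapts the fooling set argument for hypercubes in \cite{Fiorini2013}. That argument counts inequalities, so an extra step is needed to show that the two bounds on a variable cannot both be counted.

\begin{thm}\label{thm_count}
Let $n_{g1},n_{g2}\geq 1$ and $N=n_{g1}+n_{g2}$.
\begin{enumerate}
\item[i)] The set $Z_h$ in Theorem~\ref{thm_hull} has a representation with $2N$ generators and $n_{c1}+n_{c2}+N-1$ constraints.
\item[ii)] There are zonotopes $Z_1,Z_2\subset\R^{N+1}$ with $n_{g1}$ and $n_{g2}$ generators such that every constrained zonotope representation of $CH(Z_1\cup Z_2)$ has at least $2N$ generators.
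\end{enumerate}
\end{thm}

\begin{proof}
i) With $\bxi_s=(\mb u_1,\mb v_1,\mb u_2,\mb v_2)$, the $2N$ equations in \eqref{eq_slack} are equivalent to
\[
\bxi_i=\tfrac12(\mb v_i-\mb u_i)\quad(i=1,2),\qquad
\mb u_1+\mb v_1=(\xi_0-1)\mb 1,\qquad
\mb u_2+\mb v_2=-(\xi_0+1)\mb 1 .
\]
If $\nrm{\bxi_s}\leq 1$, the last two equations give $|\xi_0|\leq 1$, and then \eqref{eq_key} gives $\nrm{\bxi_i}\leq 1$. The bounds on the $N+1$ entries of $(\bxi_1,\bxi_2,\xi_0)$ are thus redundant, and these entries can be eliminated using the first $N+1$ scalar equations displayed.

ii) Write points of $\R^{N+1}$ as $\mb x=(\mb y_1,\mb y_2,t)$ with $\mb y_i\in\R^{n_{gi}}$, and put $\lambda_1=\frac{1+t}{2}$, $\lambda_2=\frac{1-t}{2}$. Extending \textbf{Example~\ref{exmp_tetra}}, let
\[
Z_1=[-1,1]^{n_{g1}}\times\{\mb 0\}\times\{1\},\qquad
Z_2=\{\mb 0\}\times[-1,1]^{n_{g2}}\times\{-1\},\qquad J=CH(Z_1\cup Z_2).
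\]
There are $2N$ triples $\alpha=(i,k,\sigma)$ with $i\in\{1,2\}$, $1\leq k\leq n_{gi}$, and $\sigma=\pm1$. The affine function $\ell_\alpha(\mb x)=\lambda_i+\sigma y_{i,k}$ is non-negative on $J$. It vanishes on all of $Z_{3-i}$ and at some point of $Z_i$, so any two of these functions have a common zero in $J$.

Let $\mb x_\alpha\in Z_i$ be the point with $\mb y_i=\sigma(1,\dots,1,-1,\dots,-1)$, where the number of leading ones is $k$. Then $\ell_\alpha(\mb x_\alpha)=2$, and for every $\beta=(i',k',\sigma')\neq\alpha$,
\begin{equation}\label{eq_fool}
\ell_\beta(\mb x_\alpha)=0\quad\text{or}\quad\ell_\alpha(\mb x_\beta)=0.
\end{equation}
Indeed, both values vanish if $i'\neq i$. If $i'=i$, the first vanishes when $\sigma'=\sigma$ and $k'>k$, or when $\sigma'=-\sigma$ and $k'\leq k$. Exchanging $\alpha$ and $\beta$ covers the other cases.

Now suppose $J=\{\mb G,\mb c,\mb A,\mb b\}$. Define
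\[
P=\{\bxi\mid\nrm{\bxi}\leq 1,\ \mb A\bxi=\mb b\},\qquad
P_\alpha=\{\bxi\in P\mid \ell_\alpha(\mb G\bxi+\mb c)=0\},
\]
and choose $\bfeta_\alpha\in P$ with $\mb G\bfeta_\alpha+\mb c=\mb x_\alpha$. Take $\bxi^*$ in the relative interior of the non-empty polytope $P_\alpha$. Each bound $\pm\xi_j\leq 1$ that is active at $\bxi^*$ is active throughout $P_\alpha$. If all such bounds were also active at $\bfeta_\alpha$, then $\bxi^*+\epsilon(\bxi^*-\bfeta_\alpha)$ would lie in $P$ for small $\epsilon>0$, and $\ell_\alpha$ would equal $-2\epsilon<0$ at its image in $J$. Hence each $\alpha$ can be assigned a bound that is active throughout $P_\alpha$ but not at $\bfeta_\alpha$.

Distinct triples $\alpha,\beta$ are not assigned the same bound, since \eqref{eq_fool} gives $\bfeta_\alpha\in P_\beta$ or $\bfeta_\beta\in P_\alpha$. They are not assigned opposite bounds on the same variable either, since the common zero of $\ell_\alpha$ and $\ell_\beta$ gives $P_\alpha\cap P_\beta\neq\emptyset$. Therefore $\bxi$ has at least $2N$ entries.
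\end{proof}

\begin{rem}
The representation with $N+1$ generators in \cite{Silvestre2023} does not conflict with \textbf{Theorem~\ref{thm_count}}, because it constrains the variables by norm cones in place of a hypercube.
\end{rem}

\section{Conclusions and Future Work}\label{Sec_Conclusions}

The convex hull formula of Raghuraman and Koeln follows from one identity for absolute values and the scaling of Balas. Since the slack variables are eliminated by an equivalence, no separate converse is needed, and the same holds for the halfspace intersection formula. For operands with at least one generator each, $2(n_{g1}+n_{g2})$ generators are sufficient for the convex hull and, in the worst case, necessary. The lower bound uses a dimension that grows with the number of generators, and the corresponding question in a fixed dimension is not settled here.

\begin{thebibliography}{10}

\bibitem{Girard2005}
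A.~Girard. Reachability of uncertain linear systems using zonotopes. In \emph{Hybrid Systems: Computation and Control}, pages 291--305. Springer, 2005.

\bibitem{Scott2016}
J.~K. Scott, D.~M. Raimondo, G.~R. Marseglia, and R.~D. Braatz. Constrained zonotopes: A new tool for set-based estimation and fault detection. \emph{Automatica}, 69:126--136, 2016.

\bibitem{Silvestre2023}
D.~Silvestre. Exact set-valued estimation using constrained convex generators for uncertain linear systems. \emph{IFAC-PapersOnLine}, 56(2):9461--9466, 2023. arXiv:2304.04826.

\bibitem{RK}
V.~Raghuraman and J.~P. Koeln. Set operations and order reductions for constrained zonotopes. \emph{Automatica}, 139:110204, 2022. Numbering and comments refer to arXiv:2009.06039, 2020.

\bibitem{Balas1985}
E.~Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. \emph{SIAM Journal on Algebraic and Discrete Methods}, 6:466--486, 1985.

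\bibitem{Balas1998}
E.~Balas. Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89:1--44, 1998.

\bibitem{Conforti2020}
M.~Conforti, M.~Di~Summa, and Y.~Faenza. Balas formulation for the union of polytopes is optimal. \emph{Mathematical Programming}, 180:311--326, 2020.

\bibitem{Glunt2025}
J.~J. Glunt, J.~A. Robbins, J.~A. Siefert, D.~Silvestre, and H.~C. Pangborn. Sharp hybrid zonotopes: Set operations and the reformulation-linearization technique. arXiv:2503.17483, 2025.

\bibitem{Zhang2026}
H.~Zhang and X.~Xu. Verifying invariance of ReLU neural network control systems via constrained zonotopes. arXiv:2612.29361, 2026.

\bibitem{Fiorini2013}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Mathematics}, 313:67--83, 2013. arXiv:1111.0444.

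\end{thebibliography}

\end{document}
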